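\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}

\setlist[enumerate]{leftmargin=1.7em,itemsep=0.2em,topsep=0.25em}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\px}{\mathring{x}}

\begin{document}

\title{A Short Proof of the Characterization of Joint Incentive Compatibility in Dynamic Mechanisms with Hidden Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{Tian2026a} characterizes joint perfect Bayesian incentive compatibility by choice obedience, a reporting-envelope condition, and global integral monotonicity. We give a short, self-contained proof for finite and infinite horizons. Choice obedience alone implies that reoptimizing hidden actions after a false report gains nothing. The optimization over action plans therefore disappears, and the theorem reduces to a one-deviation argument and one-variable calculus. We use weakened forms of the original integrability, tail, smoothness, and reporting-sufficiency assumptions, together with Bayesian updating between consecutive decisions. The original lists updating across periods as a hypothesis and uses updating within a period without listing it. An example shows that the latter cannot in general be omitted.

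\medskip\noindent
\textbf{JEL Classification:} D82, D86, C73.

\noindent
\textbf{Keywords:} dynamic mechanism design, hidden actions, choice obedience, integral monotonicity, one-deviation principle.
\end{abstract}

\section{Introduction}

An agent who holds private information and takes hidden actions can combine two kinds of deviation. He can lie, adapt his actions to the lie, and lie again in response to the information those actions produce. A usable theory of incentives must reduce this large family of plans to a few conditions.

The central incentive result of \citet[Theorem~3]{Tian2026a} is such a reduction. Under regularity, conditioning, and reporting-sufficiency assumptions, it identifies \emph{joint perfect Bayesian incentive compatibility} (JPBIC) with three requirements: \emph{choice obedience} (CO), a \emph{reporting-envelope first-order condition} (RE-FOC), and \emph{global integral monotonicity} (GIM). The last two concern the value $V^*(\tau,r)$ obtained by type $\tau$ who reports $r$ and then optimizes all his hidden actions. The original proof works with this supremum and with a second one over reports and actions jointly. It uses a recursive characterization (Theorem~2 there), an envelope theorem for the joint supremum (Proposition~4), a sandwich argument linking the two suprema, and a backward induction followed by truncation.

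Our analysis has three parts. First, we show that the suprema are unnecessary. CO appears on both sides of the equivalence, so it can be assumed from the start. Before anything is known about reporting incentives, it gives
\[
V^*(\tau,r)=Q(\tau,r),
\]
where $Q(\tau,r)$ is the payoff of a single plan: report $r$, then be truthful and obedient. One elementary lemma yields both this identity and the reduction of JPBIC to $Q(\tau,r)\le Q(\tau,\tau)$. RE-FOC is then Fermat's rule, and GIM is the same inequality written as an integral. The recursive characterization, the jointly optimized value, its envelope theorem, and the sandwich argument all drop out.

Second, the shorter proof needs less. It uses neither attainment of optimal plans nor private values. Smoothness in the type is required of $Q$ only, and reporting sufficiency is required only as a payoff inequality.

Third, we make one hypothesis explicit. Both proofs average post-report comparisons to obtain pre-report comparisons. This requires Bayesian updating on the mechanism's announcement, on and off the equilibrium path. \citet{Tian2026a} uses this property without listing it, and Section~\ref{sec:updating} shows that sufficiency can fail in its absence.

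\paragraph{Related literature.} The first relevant strand is dynamic screening. \citet[Theorem~3]{PST2014} characterize implementability in Markov environments by integral monotonicity, using a one-stage-deviation principle (their Lemma~S.1). Once $V^*=Q$ is known, our proof follows their outline. Its calculus step is the familiar static argument \citep{Myerson1981,Rochet1987,MilgromSegal2002}, which \citet{Tian2026a} also uses.

A second strand concerns unimprovability. Lemma~\ref{lem:one} is a form of the one-deviation principle \citep{Blackwell1965,FudenbergTirole1991}, and we prove it by the usual comparison of truncated plans. \citet{HJS1996} and \citet{Perea2002} identify the belief consistency that this principle requires in extensive games. Our example is an instance of the failure they study.

A third strand treats joint deviations in reports and actions \citep{Myerson1982,DoepkeTownsend2006,EsoSzentes2017}. \citet{Tian2026b} gives a variant of the characterization with partial verification, which we do not consider. The induction in \citet{Tian2026a} also bounds the gain from disobedience after a false report, but it derives the bound from optimality of the entire continuation. Our contribution is to obtain it from CO alone and to use it at the outset, in both directions of the theorem.

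Section~\ref{sec:model} states the model and assumptions. Section~\ref{sec:main} proves the characterization. Section~\ref{sec:updating}, on which the proof does not depend, examines within-period updating. Section~\ref{sec:conclusion} concludes.

\section{Environment, Mechanisms, and Continuation Payoffs}
\label{sec:model}

\subsection{Histories, plans, and JPBIC}

The model is that of \citet{Tian2026a}. Dates are $t=1,\ldots,T\le\infty$, and the discount factor is $\beta\in(0,1]$. At date $t$, agent $i$ observes a type $\tau_{it}$ in a compact interval $\T_{it}$ and a signal $s_{it}$. His \emph{pre-report history} consists of the public history and his own types, signals, and past actions, $\vartheta_i^t=(\tau_i^t,s_i^t,x_i^{t-1})$. He sends a report of $\vartheta_i^t$ to a direct mechanism $\Gamma$, which announces a recommendation $\px_t$ and transfers $p_t$. Adding the report and the announcement gives his \emph{post-report history}. He then privately chooses $x_{it}\in\overline X_{it}$ and receives
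\[
\pi_t=u_{it}(x_t,\tau_t,\theta_t)-p_{it},
\]
where $\theta_t$ is the state. Subsequent states, signals, disclosures, and types are drawn from history-dependent kernels. All spaces are standard Borel and all maps are measurable.

Fix $\Gamma$ and a belief system $\nu$ that follows Bayes' rule on the truthful and obedient path and respects observations and supports elsewhere. Consider an agent $i$ whose opponents are truthful and obedient. All assumptions and conditions below are imposed for every $i$.

Number the reporting and action decisions at date $t$ as \emph{stages} $2t-1$ and $2t$. A \emph{move} is a report or an action, and a \emph{plan} $\sigma$ assigns a move $\sigma(h)$ to each decision history $h$. To \emph{comply} is to report truthfully and take the recommended action. Starting from the belief at $h$, the plan and the kernels generate a law $\Prob_h^\sigma$ of economic paths. By construction, this law depends only on $\sigma(h)$ and on moves at later stages. Plans that agree through a given stage induce the same law for everything realized before the next move.

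For a history $h$ at date $t$, let
\[
V(h;\sigma)=\E_h^\sigma\Bigl[\sum_{s=t}^T\beta^{s-t}\pi_s\Bigr].
\]
Write $U(h)$ for the payoff from always complying, and $Q(h,a)$ for the payoff from making move $a$ at $h$ and complying afterward.

\begin{definition}[JPBIC]
$\Gamma$ is \emph{JPBIC with beliefs $\nu$} if $V(h;\sigma)\le U(h)$ for every plan $\sigma$ and every pre- or post-report history $h$, on or off the path.\footnote{A mechanism is JPBIC if this holds for some admissible $\nu$, so it suffices to characterize the property for each $\nu$.}
\end{definition}

A \emph{current-type report} is truthful except possibly in the coordinate $\tau_{it}$. When the other coordinates of a pre-report history are fixed, we identify the history with the type $\tau\in\T_{it}$ and a current-type report with the announced type $r\in\T_{it}$. This defines $Q(\tau,r)$, and $U(\tau)=Q(\tau,\tau)$. The \emph{action-optimized value} is
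\begin{equation}\label{eq:vstar}
V^*(\tau,r)=\sup\bigl\{V(\tau;\sigma):\ \sigma\text{ reports $r$ now and reports truthfully at later dates}\bigr\}.
\end{equation}
Nothing below changes if the action plans in \eqref{eq:vstar} are confined to a class containing obedience.

\subsection{Regularity, conditioning, and reporting sufficiency}

\begin{assumption}[Payoff regularity]\label{a:tail}
The discounted sum defining each $V(h;\sigma)$ is integrable. If $T=\infty$, then for each history $h$ at date $t$,
\[
\varepsilon_k(h):=\sup_\sigma\E_h^\sigma\Bigl|\sum_{s\ge t+k}\beta^{s-t}\pi_s\Bigr|\longrightarrow0\qquad\text{as }k\to\infty.
\]
\end{assumption}

\begin{assumption}[Bayesian updating]\label{a:bayes}
Let $h'$ denote the decision history that follows $h$, when there is one. For every $\sigma$, the conditional law of $\Prob_h^\sigma$ given $h'$ is almost surely $\Prob_{h'}^\sigma$, in both of the following cases:
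\begin{enumerate}
\item \textbf{Across periods.} $h$ is a post-report history.
\item \textbf{Within a period.} $h$ is a pre-report history.
\end{enumerate}
\end{assumption}

\begin{assumption}[Type regularity]\label{a:type}
For each date and each value of the other history coordinates, the functions $Q(\cdot,r)$, $r\in\T_{it}$, have a common Lipschitz constant, and $\partial_1Q(z,z)$ exists for a.e.\ $z\in\T_{it}$.
\end{assumption}

\begin{assumption}[Reporting sufficiency]\label{a:suff}
For every pre-report history $h$ and report $m$, some plan $\sigma$ using only current-type reports satisfies $Q(h,m)\le V(h;\sigma)$.
\end{assumption}

These conditions compare with the hypotheses of \citet[Theorem~3]{Tian2026a} as follows. Assumption~\ref{a:tail} is contained in Tian's Assumption~1, and Assumption~\ref{a:bayes}.1 is Tian's Assumption~2.2. Tian's Assumption~4 gives all fixed-plan payoffs a common Lipschitz constant and differentiability outside a common null set. Applied to the plans ``report $r$, then comply,'' it yields Assumption~\ref{a:type}. Tian's Assumption~6 gives every plan a counterpart that uses only current-type reports and has the same path law. Applied to ``report $m$, then comply,'' it yields Assumption~\ref{a:suff} with equality. Finally, Assumption~\ref{a:bayes}.2 is the unlisted property. It is used in the induction step of the original sufficiency proof, where inequalities for the post-report payoff $V_{it}$ are turned into inequalities for the pre-report payoff $V_{it}^-$.

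\section{Characterization of JPBIC}
\label{sec:main}

\subsection{Unprofitable moves}

Call a move $a$ at $h$ \emph{unprofitable} if $Q(h,a)\le U(h)$. Compliant moves are unprofitable, since they give equality.

\begin{lemma}[Removing unprofitable moves]\label{lem:one}
Under Assumptions~\ref{a:tail} and \ref{a:bayes}, if all moves of $\sigma$ at stages after that of $h$ are unprofitable, then $V(h;\sigma)\le Q(h,\sigma(h))$.
\end{lemma}

\begin{proof}
Let $h$ be at stage $n_0$. For $n\ge n_0$, let $\sigma^n$ follow $\sigma$ through stage $n$ and comply afterward. At each history $g$ of stage $n+1$,
\[
V(g;\sigma^{n+1})-V(g;\sigma^n)=Q(g,\sigma(g))-U(g)\le0.
\]
The two plans agree at earlier stages. By Assumption~\ref{a:bayes}, their payoff difference at each such stage is the expectation of the difference at the next stage, multiplied by $1$ or $\beta$. Hence $V(h;\sigma^n)$ is nonincreasing in $n$.

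The first term of this sequence is $Q(h,\sigma(h))$. If $T<\infty$, its last term is $V(h;\sigma)$. If $T=\infty$, it converges to $V(h;\sigma)$, because $|V(h;\sigma^n)-V(h;\sigma)|\le2\varepsilon_k(h)$ for $n\ge n_0+2k$.
\end{proof}

\subsection{First-order conditions and integral monotonicity}

\begin{theorem}[Characterization of JPBIC]\label{thm:main}
Under Assumptions~\ref{a:tail}--\ref{a:suff}, $\Gamma$ is JPBIC with beliefs $\nu$ if and only if the following conditions hold for every agent, date, and value of the other history coordinates:
\begin{enumerate}
\item \textbf{Choice obedience (CO).} At every post-report history $h$,
\[
\px_{it}\in\arg\max_{a\in\overline X_{it}}Q(h,a).
\]
\item \textbf{Reporting-envelope condition (RE-FOC).} The map $\tau\mapsto V^*(\tau,\tau)$ is absolutely continuous, and
\[
\frac{d}{d\tau}V^*(\tau,\tau)=\partial_1V^*(\tau,\tau)\qquad\text{for a.e.\ }\tau\in\T_{it}.
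\]
\item \textbf{Global integral monotonicity (GIM).}
\[
\int_r^\tau\bigl[\partial_1V^*(z,z)-\partial_1V^*(z,r)\bigr]\,dz\ge0\qquad\text{for all }\tau,r\in\T_{it}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
CO says that every action is unprofitable. JPBIC implies this, so we may assume CO throughout.

\textbf{Step 1: $V^*=Q$.} After its current report, a plan in \eqref{eq:vstar} consists of actions and truthful reports, all of which are unprofitable. By Lemma~\ref{lem:one}, it earns at most $Q(\tau,r)$. Obedience earns exactly this amount.

\textbf{Step 2: JPBIC is equivalent to}
\begin{equation}\label{eq:static}
Q(\tau,r)\le U(\tau)\qquad\text{for all $\tau,r$, all dates, and all other history coordinates.}
\end{equation}
Necessity is immediate. Conversely, \eqref{eq:static} says that current-type reports are unprofitable. For any report $m$ at $h$, the plan $\sigma$ in Assumption~\ref{a:suff} then has only unprofitable moves, and Lemma~\ref{lem:one} gives
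\[
Q(h,m)\le V(h;\sigma)\le Q(h,\sigma(h))\le U(h).
\]
So every move is unprofitable. The last two inequalities therefore hold for every plan at every pre- or post-report history, which is JPBIC.

\textbf{Step 3: \eqref{eq:static} is equivalent to RE-FOC and GIM.} By Step~1, we may read both conditions with $Q$ in place of $V^*$. If \eqref{eq:static} holds, then $U=\max_rQ(\cdot,r)$ is Lipschitz. For a.e.\ interior $z$, the function $U-Q(\cdot,z)$ is differentiable at $z$ and has a minimum there. Thus $U'(z)=\partial_1Q(z,z)$, which is RE-FOC. Moreover, whenever RE-FOC holds, $U-Q(\cdot,r)$ is absolutely continuous and vanishes at $r$, so
\[
U(\tau)-Q(\tau,r)=\int_r^\tau\bigl[\partial_1Q(z,z)-\partial_1Q(z,r)\bigr]\,dz.
\]
Given RE-FOC, GIM is therefore the same statement as \eqref{eq:static}.
\end{proof}

\begin{remark}[Obedience and reoptimization]
Step~1 works because CO is required after false reports as well as true ones, as in the original theorem. Once CO is verified, RE-FOC and GIM can be checked as though actions were contractible. Note also that JPBIC itself implies Assumption~\ref{a:suff}, by taking $\sigma$ to be compliance. That assumption therefore excludes no JPBIC mechanism.
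\end{remark}

\subsection{The first-order form of choice obedience}

The original statement adds that CO has a first-order form under concavity and differentiability (Tian's Assumption~3 and Proposition~3). We include the standard argument for completeness. Fix a post-report history $h$, and let $\overline X_{it}$ be a convex subset of a Banach space. Write $D_v$ for the right derivative in the action at $\px_{it}$ in direction $v=a-\px_{it}$. At $t=T$, set $U(h')=0$, so that CO is optimality of the last action for the current payoff.

\begin{proposition}[First-order form of CO]\label{prop:foc}
Under Assumptions~\ref{a:tail} and \ref{a:bayes}.1, suppose $Q(h,\cdot)$ is concave and right differentiable along segments.
\begin{enumerate}
\item \textbf{Directional condition.} CO holds at $h$ if and only if $D_vQ(h,\px_{it})\le0$ for all feasible $v$. If $\px_{it}$ is interior and the derivative is linear in $v$, these inequalities are equalities.
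\item \textbf{Score representation.} Suppose also that values are private and that the law following action $a$ has a positive density $\varphi_a$ with respect to a measure $\mu$ independent of $a$. Let $D_vu_{it}$, $D_vU(h')$, and $\ell=D_v\log\varphi$ exist $\mu$-a.e., with domination permitting differentiation under the integral, and let $\E[\ell\mid\theta_t,x_{-i,t}]=0$. Then, with expectations taken under compliance at $h$,
\[
D_vQ(h,\px_{it})=\E\bigl[D_vu_{it}+\beta D_vU(h')+\beta U(h')\,\ell\bigr].
\]
The middle term vanishes if $U(h')$ is pointwise independent of the action.
\end{enumerate}
\end{proposition}

\begin{proof}
Directional derivatives are nonpositive at a maximum. Conversely, concavity gives $Q(h,a)-Q(h,\px_{it})\le D_vQ(h,\px_{it})$. At an interior point, small multiples of both $v$ and $-v$ are feasible, so linearity forces equality.

For (2), apply the product rule to $Q(h,a)=\int[\pi_t+\beta U(h')]\varphi_a\,d\mu$. This gives the stated terms and $\E[\pi_t\ell]$. Under private values, $\pi_t$ is a function of $(\theta_t,x_{-i,t})$ given $h$ and the action, so $\E[\pi_t\ell]=0$.
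\end{proof}

\section{The Role of Within-Period Updating}
\label{sec:updating}

The following example satisfies the hypotheses listed in \citet[Theorem~3]{Tian2026a} and the three conditions, but it is not JPBIC. Thus no proof of sufficiency can dispense with Assumption~\ref{a:bayes}.2 in general.

\smallskip
\noindent\textbf{Example 1 (Failure of Sufficiency without Within-Period Updating).}

There is one agent, with $T=2$ and $\beta=1$. Types, signals, and disclosures are degenerate.\footnote{Payoff-irrelevant independent types on nondegenerate intervals serve equally well, if Tian's Assumption~4 is imposed on type-independent action plans, as the footnote to that assumption contemplates.} Actions lie in $\{0,1\}$, and the mechanism always recommends $0$ and charges nothing. The state $\theta_2\in\{0,1\}$ is unobserved, with
\[
\Prob(\theta_2=1\mid x_1=0)=\tfrac12,\qquad \Prob(\theta_2=1\mid x_1=1)=\tfrac34.
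\]
The only payoff is $\mathbf 1\{x_2=\theta_2\}$. Beliefs are Bayesian, except that at date-2 post-report histories following $x_1=1$ the agent regards the two states as equally likely.

The exceptional histories are off the path, and the beliefs there respect supports. Assumption~\ref{a:bayes}.1 holds because all pre-report beliefs are Bayesian. The model is finite and reports are ignored, so the original regularity and reporting-sufficiency assumptions hold as well.

RE-FOC and GIM are trivial. CO holds at date~2 because the agent is indifferent at every post-report history. It holds at date~1 because $Q(h,1)=\frac14<\frac12=Q(h,0)$. Yet the plan $x_1=x_2=1$ earns $\frac34>\frac12$ from the initial history. The mechanism is therefore not JPBIC under any beliefs.

\begin{remark}[What survives without within-period updating]
Two parts of the original statement hold under its listed hypotheses alone.

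\emph{Necessity.} Here we use the sandwich argument of \citet{Tian2026a}. JPBIC directly gives CO and $Q(\tau,r)\le V^*(\tau,r)\le U(\tau)$, with equality at $r=\tau$. Under Tian's Assumption~4, the suprema $V^*(\cdot,r)$ and $U$ are uniformly Lipschitz. For a.e.\ $z$, the function $V^*(\cdot,z)$ lies between two functions that touch at $z$ and are differentiable there, so $\partial_1V^*(z,z)$ exists. The calculus in Step~3 then applies to $V^*$.

\emph{A degenerate case.} Suppose every type interval is nondegenerate and the Lipschitz bound is imposed on all measurable plans, including those that respond to the current type. Given plans $\sigma,\sigma'$ and a type $\tau_0$, consider the plan that follows $\sigma$ when $\tau_{it}=\tau_0$ and $\sigma'$ otherwise. Continuity of its payoff forces $V(\tau_0;\sigma)=V(\tau_0;\sigma')$. All plans thus earn the same at each pre-report history, and RE-FOC and GIM hold automatically. Assumption~\ref{a:bayes}.1 gives $V(h;\sigma)=Q(h,\sigma(h))$ at post-report histories, so both sides of the equivalence reduce to CO. Assumption~\ref{a:type} avoids this degeneracy by restricting only $Q$.
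\end{remark}

\section{Conclusion}
\label{sec:conclusion}

When beliefs are updated at every decision and distant payoffs are negligible, obedience at all post-report histories removes any gain from adapting hidden actions to a false report. Given reporting sufficiency and type regularity, the remaining incentive problem is a static screening problem at each history. RE-FOC and GIM are the usual conditions for that problem.

\end{document}
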